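\documentclass[twocolumn]{autart}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[round]{natbib}

\begin{document}

\begin{frontmatter}
\runtitle{Graph-Induced Relative Degree via Reduction to First Order}

\title{Graph-Induced Relative Degree of Mean-Field Safety Functionals
via Reduction to First Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To enforce a safety constraint on a population that is actuated only
through other populations, one must know which time derivative of the
safety functional contains the control. Tomaselli and di Bernardo proved
that, for sufficiently regular densities and functionals on a periodic
domain, a constraint at finite graph distance $d$ from the actuated
population is free of the control up to order $d$ and affine in it at
order $d+1$. Its relative degree is therefore $d+1$, provided that the
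control coefficient does not vanish identically. We give a simpler proof
under the same hypotheses. Once the functional is allowed to depend on
several populations, the theorem at distance $d$ is the theorem at
distance $d-1$ for its time derivative, and the theorem at distance zero
is one integration by parts. No auxiliary lemma is needed, and only a
first derivative is computed. The same reduction gives the affine
higher-order barrier constraint.
\end{abstract}

\end{frontmatter}

\section{Introduction}
In leader-follower density control, a velocity field transports a
population of leaders, and the followers move in response to the leader
density \citep{maffettone2025}. A safety requirement on the followers must
then be met by an input that is absent from their equation. With more than
two populations, the input may have to pass through several equations
before it affects the constraint.

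Control barrier functions (CBFs) turn a safety requirement into an
inequality on the input \citep{ames2017}. If the input is missing from the
first derivative of the barrier, the inequality is imposed at the first
order at which it appears, called the relative degree \citep{xiao2022}.
Mean-field CBFs (MF-CBFs) apply this method to functionals of a density.
They were introduced at first order by \citet{fung2025}, adapted to
diffusing agents by \citet{tomaselli2026a}, and developed at higher order,
for a single population, by \citet{nurbekyan2026}.

For interconnected populations, the main theorem of \citet{tomaselli2026b}
states that, under regularity and nondegeneracy assumptions, the relative
degree exceeds by one the directed distance $d$ from the actuated
population to the constrained one. Their proof, the only one known to us,
has three stages. A lemma, proved by expanding the derivative of order
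$k+1$, identifies the densities that can occur at each order up to $d$.
The absence of the control is deduced from this lemma. A further
expansion, at order $d+1$, then yields the affine formula.

The underlying principle, that one differentiation crosses at most one
edge, is classical in finite dimension
\citep{kasinski1984,daoutidis1992}. Recently,
\citet[Prop.~2]{zelazo2026} used it for nonlinear consensus networks. They
assign a level to each state variable and follow the leading terms of the
iterated Lie derivatives, which in their setting also gives an explicit
positive control coefficient. We rely on the same principle, and on the
textbook observation that passing from an output to its control-free
derivative lowers the relative degree by one \citep{isidori1995}. In the
mean-field setting, the first-order identity is applied repeatedly in
\citep[Prop.~1]{nurbekyan2026}, where the relative degree is a hypothesis.
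None of these ideas is claimed here.

The contribution of this note is a simpler deduction of the theorem of
Tomaselli and di Bernardo. First, we state it for a functional of any set
of populations. In this form, which contains the original one, the theorem
is its own induction hypothesis, and the three stages above are replaced
by a single first-order identity. Second, we use the same reduction to
obtain the affine barrier constraint, without expanding the auxiliary
barrier functionals in the derivatives of the safety functional. No result
from the literature is used in the proofs.

\section{Mathematical preliminaries}
\label{sec:prelim}
Let $\Omega=[-\Lambda,\Lambda]^2$ with opposite sides identified, and let
$\langle\cdot,\cdot\rangle$ be the $\mathcal L^2(\Omega)$ pairing of
scalar or vector fields. Populations are indexed by
$\mathcal V=\{1,\ldots,P\}$, and a state is a tuple
$\boldsymbol\rho=(\rho_1,\ldots,\rho_P)$ of admissible densities on
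$\Omega$.

For $S\subseteq\mathcal V$, a \emph{functional of $S$} is a real function
$\Phi$ of the densities $(\rho_j)_{j\in S}$. Its first variation
$\partial^f_{\rho_j}\Phi$ represents, through
$\langle\cdot,\cdot\rangle$, the derivative of $\Phi$ with respect to
$\rho_j$ in mass-preserving directions. It depends on the same densities
as $\Phi$, and it is zero for $j\notin S$.

An extended class-$\mathcal K$ function is a continuous, strictly
increasing map $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$.

\section{Mathematical modeling and problem statement}
\label{sec:model}
We work with the model of \citet{tomaselli2026b}. A periodic velocity
field $\mathbf u$ acts on one population $a\in\mathcal V$, and
\begin{subequations}\label{eq:system}
\begin{align}
\partial_t\rho_i&=\mathcal F_i(\boldsymbol\rho),\qquad i\neq a,\\
\partial_t\rho_a&=\mathcal F_a(\boldsymbol\rho)
                  -\nabla\cdot(\rho_a\mathbf u).
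\end{align}
\end{subequations}
The operators $\mathcal F_i$ conserve mass and may be nonlinear, nonlocal
or diffusive.

The interaction graph $\mathcal G=(\mathcal V,\mathcal E)$ contains the
edge $(j,i)$ when $\mathcal F_i$ depends on $\rho_j$. For
$S\subseteq\mathcal V$, set
\[
N(S):=S\cup\{j:(j,i)\in\mathcal E\text{ for some }i\in S\}.
\]
Thus the operators $\mathcal F_i$ with $i\in S$ involve only densities
indexed by $N(S)$. The iterate $N^k(S)$, with $N^0(S)=S$, consists of the
vertices from which $S$ can be reached along at most $k$ edges. The
directed distance from $a$ to $S$ is
\[
d_{\mathcal G}(a,S):=\min\{k\geq0:a\in N^k(S)\}.
\]

We call a functional $\Phi$ of $S$ \emph{regular} if its first variations
exist and the chain rule and periodic integration by parts apply to it
along solutions, that is,
\begin{subequations}\label{eq:rules}
\begin{gather}
\dot\Phi=\sum_{j\in S}
\langle\partial^f_{\rho_j}\Phi,\partial_t\rho_j\rangle,
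\label{eq:chain}\\
-\langle\partial^f_{\rho_a}\Phi,\nabla\cdot(\rho_a\mathbf u)\rangle
=\langle\rho_a\nabla\partial^f_{\rho_a}\Phi,\mathbf u\rangle.
\label{eq:parts}
\end{gather}
\end{subequations}
As usual, $\dot\Phi$ is identified with the expression in
$(\boldsymbol\rho,\mathbf u)$ obtained by inserting \eqref{eq:system}
into \eqref{eq:chain}. Successive time derivatives are written
$\Phi^{(k)}$, with $\Phi^{(0)}=\Phi$.

\subsection{Problem statement}
Safety is expressed by $\mathcal H\geq0$, where $\mathcal H$ is a
functional of some set $S$.

\begin{defn}[Relative degree]
\label{def:degree}
The relative degree of $\mathcal H$ is the least $r$ for which the
coefficient of $\mathbf u$ in $\mathcal H^{(r)}$ is not identically zero
on the admissible states.
\end{defn}

The problem is to read this integer from $\mathcal G$ and to find how
$\mathbf u$ enters at that order.

\section{Graph-induced relative degree and higher-order barriers}
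\label{sec:main}

\begin{thm}[Graph-induced relative degree]
\label{thm:main}
Let $\mathcal H$ be a functional of $S$ with
$d:=d_{\mathcal G}(a,S)<\infty$. For $k=0,\ldots,d$, assume that
$\mathcal H^{(k)}$ is regular whenever it is a functional of the
densities. Then $\mathcal H^{(0)},\ldots,\mathcal H^{(d)}$ do not involve
$\mathbf u$, and
\begin{equation}
\mathcal H^{(d+1)}=I_d+\langle\boldsymbol\Psi_d,\mathbf u\rangle,
\label{eq:affine}
\end{equation}
where
\begin{align*}
I_d&:=\sum_{j\in N^d(S)}
\langle\partial^f_{\rho_j}\mathcal H^{(d)},\mathcal F_j\rangle,\\
\boldsymbol\Psi_d&:=\rho_a\nabla\partial^f_{\rho_a}\mathcal H^{(d)}.
\end{align*}
In particular, by Definition~\ref{def:degree}, $\mathcal H$ has relative
degree $d+1$ if $\boldsymbol\Psi_d\not\equiv0$ along the trajectory
considered.
\end{thm}

\begin{pf}
We use induction on $d$, for all pairs $(\mathcal H,S)$ at once. By
\eqref{eq:system} and \eqref{eq:rules},
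\begin{equation}
\dot{\mathcal H}=\sum_{j\in S}
\langle\partial^f_{\rho_j}\mathcal H,\mathcal F_j\rangle
+\langle\rho_a\nabla\partial^f_{\rho_a}\mathcal H,\mathbf u\rangle.
\label{eq:first}
\end{equation}
For $d=0$ this is the claim. For $d\geq1$ we have $a\notin S$, so the last
term vanishes and $\dot{\mathcal H}$ is a functional of $N(S)$. The pair
$(\dot{\mathcal H},N(S))$ satisfies the hypotheses with distance $d-1$.
Its conclusion is the one required, since
$(\dot{\mathcal H})^{(k)}=\mathcal H^{(k+1)}$ and
$N^{d-1}(N(S))=N^d(S)$. \qed
\end{pf}

\begin{rem}[Relation to the original statement]
Taking $S=\{s\}$ gives the theorem of \citet{tomaselli2026b} in full.
Their set $S_d(s)$ is $N^d(\{s\})$, so $I_d$ and $\boldsymbol\Psi_d$
coincide with theirs. Our regularity hypothesis spells out theirs, which
provides the time derivatives up to order $d+1$, the associated first
variations, and the integrations by parts. It does not presuppose that any
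derivative is free of $\mathbf u$ or of a given density.
\end{rem}

\begin{rem}[Source of the simplification]
The derivative of a functional of one population is in general a
functional of several. The original statement therefore cannot be applied
to $\dot{\mathcal H}$, and the intermediate derivatives need a lemma of
their own. Allowing any set $S$ removes this obstacle. Both proofs rest on
the same classical mechanism, and repeating the step
$(\mathcal H,S)\mapsto(\dot{\mathcal H},N(S))$ recovers that lemma. The
saving is that the only calculation left, \eqref{eq:first}, is the case
$d=0$ of the theorem itself.
\end{rem}

The reduction still works when a function of $\mathcal H$ is added to
$\dot{\mathcal H}$. It therefore applies directly to the barrier recursion
of \citet{xiao2022}.

\begin{cor}[Affine barrier constraint]
\label{cor:barrier}
Let $\mathcal H$ be a functional of $S$ with
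$d:=d_{\mathcal G}(a,S)<\infty$. Given extended class-$\mathcal K$
functions $\alpha_0,\ldots,\alpha_d$, put
\[
\psi_0=\mathcal H,\qquad
\psi_{k+1}=\dot\psi_k+\alpha_k(\psi_k),\quad k=0,\ldots,d.
\]
For $k\leq d$, assume that $\psi_k$ is regular whenever it is a functional
of the densities. Then $\psi_0,\ldots,\psi_d$ do not involve $\mathbf u$,
and the condition $\psi_{d+1}\geq0$ is the affine inequality
\begin{equation}
\begin{aligned}
\langle\rho_a\nabla\partial^f_{\rho_a}\psi_d,\mathbf u\rangle
\geq{}&-\alpha_d(\psi_d)\\
&-\sum_{j\in N^d(S)}
\langle\partial^f_{\rho_j}\psi_d,\mathcal F_j\rangle.
\end{aligned}
\label{eq:constraint}
\end{equation}
Suppose moreover that, along a solution, \eqref{eq:constraint} holds for
all $t\geq0$, and that $\psi_0,\ldots,\psi_d$ are locally absolutely
continuous in time and nonnegative at $t=0$. Then $\mathcal H\geq0$ for
all $t\geq0$.
\end{cor}

\begin{pf}
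For $d=0$, identity \eqref{eq:first} shows that \eqref{eq:constraint} is
the condition $\psi_1\geq0$. For $d\geq1$, it shows that
$\psi_1=\dot{\mathcal H}+\alpha_0(\mathcal H)$ is a functional of $N(S)$.
By induction on $d$, the corollary holds for $(\psi_1,N(S))$ with the
functions $\alpha_1,\ldots,\alpha_d$. This gives the first assertion and,
under the additional hypotheses, $\psi_1\geq0$ for all $t\geq0$.

In both cases, then, $\dot{\mathcal H}\geq-\alpha_0(\mathcal H)$ along the
solution. If $\mathcal H$ were negative at a time $t_1$, let $t_0$ be its
last zero before $t_1$. On $(t_0,t_1)$ we would have
$\dot{\mathcal H}\geq-\alpha_0(\mathcal H)>0$ almost everywhere, so
$\mathcal H$ would be positive at $t_1$, a contradiction. \qed
\end{pf}

Inequality \eqref{eq:constraint} is the barrier condition of
\citet{tomaselli2026b}, written through $\psi_d$ instead of the
derivatives of $\mathcal H$. When it is feasible, the $\mathcal L^2$
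projection of a nominal control onto it is a convex quadratic program.

\section{Safety constraints for leaders and followers}
\label{sec:lf}
We illustrate the reduction on the application in \citep{tomaselli2026b}.
Here $\mathcal V=\{L,F\}$, $a=L$, and
\[
\mathcal F_L=0,\qquad
\mathcal F_F=D\Delta\rho_F
-\nabla\cdot\big(\rho_F\,(\mathbf g*\rho_L)\big),
\]
with smooth densities and a smooth periodic interaction kernel
$\mathbf g$, which creates the edge $(L,F)$. The constraints on the
overlap with static dangerous regions have the form
$\mathcal H_i=\varepsilon_i+\langle\phi_i,\rho_i\rangle$, for fixed smooth
periodic functions $\phi_i$.

\emph{Leader safety.}
For $S=\{L\}$ the distance is zero, and \eqref{eq:first} gives
$\dot{\mathcal H}_L=\langle\rho_L\nabla\phi_L,\mathbf u\rangle$. The
relative degree is one if $\rho_L\nabla\phi_L\not\equiv0$.

\emph{Follower safety.}
For $S=\{F\}$ the distance is one. The reduction replaces $\mathcal H_F$
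by
\[
\dot{\mathcal H}_F=\langle\rho_F,w\rangle,\qquad
w:=(\mathbf g*\rho_L)\cdot\nabla\phi_F+D\Delta\phi_F,
\]
which is a functional of $\{L,F\}$, at distance zero. Applying
\eqref{eq:first} to it gives
$\ddot{\mathcal H}_F=\langle w,\mathcal F_F\rangle
+\langle\boldsymbol\Psi_1,\mathbf u\rangle$, with
\[
\boldsymbol\Psi_1(\mathbf y)=\rho_L(\mathbf y)\,\nabla_{\mathbf y}\!
\int_\Omega\rho_F(\mathbf x)\,\mathbf g(\mathbf x-\mathbf y)\cdot
\nabla\phi_F(\mathbf x)\,\mathrm d\mathbf x.
\]
This is the coefficient found by Tomaselli and di Bernardo. The relative
degree is two if it does not vanish identically.

\section{Conclusion}
Under its original regularity and nondegeneracy assumptions, the
graph-induced relative degree theorem reduces to the first-order MF-CBF
identity by replacing the safety functional with its time derivative. The
reduction becomes available once functionals of several populations are
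admitted. It thus also covers joint constraints, for which the relevant
distance runs from the actuated population to the nearest population
involved.

\begin{thebibliography}{99}

\bibitem[Ames et~al.(2017)]{ames2017}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada.
Control barrier function based quadratic programs for safety critical
systems.
\emph{IEEE Trans. Automat. Control}, 62(8):3861--3876, 2017.

\bibitem[Daoutidis and Kravaris(1992)]{daoutidis1992}
P.~Daoutidis and C.~Kravaris.
Structural evaluation of control configurations for multivariable
nonlinear processes.
\emph{Chem. Eng. Sci.}, 47(5):1091--1107, 1992.

\bibitem[Fung and Nurbekyan(2025)]{fung2025}
S.~W. Fung and L.~Nurbekyan.
Mean-field control barrier functions: A framework for real-time swarm
control.
In \emph{American Control Conference}, pages 323--329, 2025.

\bibitem[Isidori(1995)]{isidori1995}
A.~Isidori.
\emph{Nonlinear Control Systems}.
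Springer, 3rd edition, 1995.

\bibitem[Kasinski and L\'evine(1984)]{kasinski1984}
A.~Kasinski and J.~L\'evine.
A fast graph theoretic algorithm for the feedback decoupling problem of
nonlinear systems.
In \emph{Mathematical Theory of Networks and Systems}, Lecture Notes in
Control and Information Sciences 58. Springer, 1984.

\bibitem[Maffettone et~al.(2025)]{maffettone2025}
G.~C. Maffettone, A.~Boldini, M.~Porfiri, and M.~di~Bernardo.
Leader-follower density control of spatial dynamics in large-scale
multiagent systems.
\emph{IEEE Trans. Automat. Control}, 70(10):6783--6798, 2025.

\bibitem[Nurbekyan and Fung(2026)]{nurbekyan2026}
L.~Nurbekyan and S.~W. Fung.
Higher-order mean-field control barrier functions.
arXiv:2609.33852, 2026.

\bibitem[Tomaselli and di~Bernardo(2026)]{tomaselli2026b}
C.~Tomaselli and M.~di~Bernardo.
Safe leader-follower density control via higher-order mean-field control
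barrier functions.
arXiv:2610.04733, 2026.

\bibitem[Tomaselli et~al.(2026)]{tomaselli2026a}
C.~Tomaselli, G.~C. Maffettone, S.~W. Fung, L.~Nurbekyan, and
M.~di~Bernardo.
Mean-field control barrier functions for stochastic multi-agent systems.
\emph{IEEE Control Syst. Lett.}, 10:1663--1668, 2026.

\bibitem[Xiao and Belta(2022)]{xiao2022}
W.~Xiao and C.~Belta.
High-order control barrier functions.
\emph{IEEE Trans. Automat. Control}, 67(7):3655--3662, 2022.

\bibitem[Zelazo and Faulwasser(2026)]{zelazo2026}
D.~Zelazo and T.~Faulwasser.
Differential flatness of nonlinear consensus networks: A graph-theoretic
perspective.
arXiv:2611.12562, 2026.

\end{thebibliography}

\end{document}
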